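# THE INVERSE PROBLEM FOR MULTIPLIER SETS IN DATA ENVELOPMENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The multiplier set of a DMU (Decision Making Unit) consists of the weights at which no other DMU has a larger output/input ratio. We ask whether these sets determine the data, and which families of sets can occur. With one input or one output they do not determine the data. With at least two of each they determine the extreme efficient DMUs up to rescaling, provided that no two of these have proportional inputs or proportional outputs and that each shares a positive optimal multiplier with two others. For data in general position we give a necessary and sufficient condition, and a condition under which rankings alone determine every efficiency score. We also characterize the families of multiplier sets for data without such proportionalities.

Finally, we assume only that the sets are convex in the input weights and in the output weights separately. Near a transversal meeting of four or more sets with analytic boundaries, they must then come from bilinear scores, from the DEA ratio with a returns to scale exponent and a sign, or from a limiting case of that ratio.

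**KEYWORDS:** multiplier sets, virtual multipliers, identification, separate convexity, returns to scale.

## 1. BACKGROUND AND INTRODUCTION.

Data Envelopment Analysis (DEA), in the ratio form of [6], compares DMUs with output vectors $y_j$ and input vectors $x_j$ by means of

$$h_j(w)=\frac{u\cdot y_j}{v\cdot x_j},\qquad w=(u,v). \tag{1}$$

Charnes, Cooper and Thrall [7], referenced below as CCT, attach to DMU$_j$ the set $W_j$ of multipliers at which $h_j$ is largest. They classify DMUs by the dimensions, zeros and inclusions of these sets. In their Example 3 a non-extreme efficient DMU moves while its multiplier set stays fixed. Can the extreme efficient DMUs, which generate the frontier, also move without changing any of these sets? And what distinguishes a family of multiplier sets from other ways of dividing up the weights?

The sets carry only ordinal information: they name the best DMU at each $w$ without saying by how much it wins. With one output this is too little to recover the data. With several inputs and outputs, however, the boundaries between the sets are usually curved, and we show that the curved boundaries retain the missing information.

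The principal results are the recovery of the data in Theorems 3, 5 and 15, the characterization of multiplier sets in Theorem 6, and the derivation of the possible forms of (1) from separate convexity in Theorem 7.

Work in DEA on weight regions and rankings, such as Lahdelma and Salminen [11] and Salo and Punkka [12], proceeds from given data to the regions. The closest work we know in the opposite direction concerns a single vector of weights, which corresponds to one output.

- Davis [8] and Aurenhammer [1] show that simple convex partitions in three or more dimensions come from maximizing affine functions. General convex partitions need not; see [5] for a test.
- The maximized functions are unique at best up to an affine change; see Frongillo and Witkowski [9].
- Gilboa and Schmeidler [10] derive linear scores from convexity and a diversity condition on four alternatives.

Theorem 7 is a local counterpart of these results for two vectors of weights, where linear scores are no longer the only solution. The ambiguity in Theorem 5 is related to the one Bolker [4] found for orderings by a quotient.

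Several classical devices enter the proofs: lifting a partition across its walls (as in [1]), the local fundamental theorem of projective geometry, the trisecant lemma, and Pexider's equation. We prove the forms that we need.

## 2. DATA DOMAINS, PARTITIONS AND WALLS.

A data domain $D$ is a finite list of DMUs with non-negative, non-zero vectors $y_j\in\mathbb R^s$ and $x_j\in\mathbb R^m$. Zero entries are allowed. As in CCT, domains are *reduced*: no two of the vectors $P_j=(y_j,-x_j)$ are proportional. Unless otherwise stated $m,s\ge2$, and we put $d=m+s$.

We work in the set $\Omega$ of strictly positive multipliers and write

$$W_j=\{w\in\Omega:\ h_j(w)\ge h_k(w)\text{ for all }k\}.$$

The class $E$ of extreme efficient DMUs consists of those with $\dim W_j=d$. Two domains *have the same multiplier sets* if their families $\{W_j: j\in E\}$ coincide. We then index the two classes $E$ alike.

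The rays of $y_j$ and $x_j$ are the *mixes* of DMU$_j$. Domains $D,D'$ are *equivalent* on a set of DMUs if, on that set,

$$(y'_j,x'_j)=c_j(\tau y_j,\,x_j),\qquad c_j>0,\ \tau>0. \tag{2}$$

Such a change multiplies all the ratios by $\tau$. It affects no comparison, efficiency score or class, so recovery up to (2) is the most that can be expected.

The difference $h_j-h_k$ has the sign of $u^TQ_{jk}v$, where

$$Q_{jk}=y_jx_k^T-y_kx_j^T\neq0. \tag{3}$$

The pair $j,k$ is *curved* if $Q_{jk}$ has rank two. This happens exactly when $y_j,y_k$ are independent and $x_j,x_k$ are independent.

A *partition* is a finite family of sets $C_j$, called *tiles*, with the following properties. They are closed in $\Omega$ and cover it, they have non-empty disjoint interiors, and they are invariant under $(u,v)\mapsto(\alpha u,\beta v)$ for $\alpha,\beta>0$. Given vectors $(y_j,x_j)$, let

$$\Omega_j=\{w\in\Omega:\ u\cdot y_j=v\cdot x_j=1\}.$$

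The partition is *polyhedral* for these vectors if each $C_j\cap\Omega_j$ is the intersection of $\Omega_j$ with a convex polyhedron. A *facet* of $C_j$ is a facet of this convex set, together with its rescalings $(\alpha u,\beta v)$. Each tile is then connected, is the closure of its interior, and is cut out by the inequalities of its facets. Each facet is covered by the other tiles. Two tiles are *neighbors* if their intersection has dimension $d-1$, and that intersection is their *wall*.

On $\Omega_j$ the condition $h_j\ge h_k$ reads $w\cdot P_k\le0$. Hence the sets $W_j$, $j\in E$, form a polyhedral partition. Each facet of $W_j$ is $W_j\cap W_k$ for some neighbor $k$, and

$$W_j=\{w\in\Omega:\ h_j\ge h_k\text{ for every neighbor }k\}. \tag{4}$$

We use two standard facts (see [3]). A semialgebraic set of codimension at least two does not disconnect a connected open set. The common real zeros of two polynomials without a common factor have codimension at least two.

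**Lemma 1.** *In a polyhedral partition, the tiles meeting an open convex set $B\subset\Omega$ are linked by chains of neighbors that all meet $B$.*

Proof: Otherwise these tiles form two groups whose unions intersect in dimension at most $d-2$. That intersection would disconnect $B$. ∎

Let $T(y,x)$ denote the space of matrices $ax^T+yb^T$. Note that $Q_{jk}\in T(y_j,x_j)$.

**Lemma 2.**

*(a) If $Q$ has rank at least two, and $u^TQv$ and $u^TQ'v$ both vanish on a semialgebraic set of dimension $d-1$, then $Q'$ is a multiple of $Q$.*

*(b) If $y,y'$ are independent and $x,x'$ are independent, then $T(y,x)\cap T(y',x')$ is spanned by $yx'^T$ and $y'x^T$. If exactly one of the two pairs is dependent, the intersection has no matrix of rank two.*

*(c) If $y_jx^T-yx_j^T=cQ_{jk}$, then $(y,-x)=cP_k+\lambda P_j$ for some $\lambda$.*

*(d) For distinct $j,k,l\in E$, the vectors $P_j,P_k,P_l$ are independent. Hence $Q_{jk}$ and $Q_{jl}$ are not proportional.*

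Proof: (a) A bilinear form of rank at least two is an irreducible polynomial.

(b) In suitable bases, $T(y,x)$ consists of the matrices supported on the first row and first column. If both pairs are independent, $T(y',x')$ corresponds to the second row and second column, and only the entries $(1,2)$ and $(2,1)$ are shared. If exactly one pair is dependent, just one row or one column is shared.

(c) The equation says $y_j(x-cx_k)^T=(y-cy_k)x_j^T$.

(d) If the vectors were dependent, one would be a positive combination of the other two. Its ratio would be a weighted mean of theirs, so it could be best only where they tie, and it would not be in $E$. The last assertion follows from (c). ∎

## 3. SOME EXAMPLES.

**Example 1.** Let $s=1$ and scale so that every $y_j=1$. Adding the same non-negative vector to every $x_j$ changes no comparison at any $w$. For instance, the inputs

$$(1+c,3+c),\qquad(3+c,1+c),\qquad(3+c,3+c)$$

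give the same rankings for all $c\ge0$, although the third DMU has efficiency $(2+c)/(3+c)$. The case $m=1$ is symmetric.

**Example 2.** Let $\mathbf 1$ be a vector of ones and $e_i$ a unit vector. Take the $ms$ DMUs $y=p\mathbf 1+e_r$, $x=q\mathbf 1-e_i$, with $p>0$ and $q>1$. The choice $p=q=2$ is the pattern of CCT's Example 4. DMU $(r,i)$ is best when $u_r$ and $v_i$ are the largest components of $u$ and $v$, whatever $p$ and $q$ may be. No pair of neighbors is curved, and the data cannot be recovered.

**Example 3.** Let $m=s=2$.

| DMU | 1 | 2 | 3 |
|---|---|---|---|
| $y_j$ | (1,3) | (2,2) | (3,1) |
| $x_j$ | (2,2) | (3,1) | (1,3) |

For $u=(1+a,1-a)$ and $v=(1+b,1-b)$ the ratios are $(2-a)/2$, $2/(2+b)$ and $(2+a)/(2-b)$. They tie at $a=b=0$, and each is strictly best somewhere nearby. By Corollary 4 below, the three regions determine the table up to (2).

## 4. THE PRINCIPAL THEOREMS.

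Call $j\in E$ *anchored* if any one of the following holds:

- (R1) $j$ has three curved neighbors.
- (R2) $j$ has curved neighbors $k\ne l$ with $W_j\cap W_k\cap W_l\neq\emptyset$.
- (R3) $j$ has curved neighbors $k,l$ such that $y_j,y_k,y_l$ are independent or $x_j,x_k,x_l$ are independent.

**Theorem 3. Recovery Theorem.** *Let $D$ and $D'$ have the same multiplier sets. Then each anchored DMU of $D$ has the same mixes in $D'$. The domains are equivalent on every set of anchored DMUs that is connected by the neighbor relation. In particular, if all of $E$ is anchored, they are equivalent on $E$.*

**Corollary 4.** *Suppose that every pair in $E$ is curved, and that each member of $E$ shares a positive optimal multiplier with two other members. Then the multiplier sets determine $E$ up to equivalence.*

A set of DMUs is in *general position* if every pair is curved and every triple has independent outputs or independent inputs. For $m+s\ge5$, almost all data are in general position. A *leaf* is a member of $E$ with exactly one neighbor.

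**Theorem 5.** *Let $E$ be in general position, with $|E|\ge3$. The multiplier sets determine $E$ up to equivalence if and only if there is no leaf. In any case, a domain with the same multiplier sets can be rescaled by (2) so that it agrees with $D$ on all non-leaves, and so that $P'_j$ lies in the span of $P_j,P_k$ for each leaf $j$ with neighbor $k$.*

We next turn to existence. In the following theorem the mixes are given and the productivities $t_j$ are sought.

**Theorem 6. Assembly Theorem.** *Let $C_1,\dots,C_n$ be a partition. Let $(y_j,x_j)$ be non-negative non-zero vectors, every pair being curved, with ratios $h_j$. There are $t_j>0$ such that the $C_j$ are the multiplier sets of the DMUs $(t_jy_j,x_j)$ if and only if:*

- *(A1) the partition is polyhedral for these vectors;*
- *(A2) no wall meets a hyperplane $u\cdot a=0$ or $v\cdot b=0$ in dimension $d-1$;*
- *(A3) for neighbors $j,k$, the quotient $h_j/h_k$ is larger at some point of $C_j$ than at some point of $C_k$.*

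*The $t_j$ are unique up to a common factor.*

Each condition involves at most two tiles. No compatibility condition is needed where several walls meet, in contrast to the case of one output.

The last theorem assumes no ratios at all. A partition is *separately convex* if each tile has convex sections in $u$ for fixed $v$, and convex sections in $v$ for fixed $u$. Multiplier sets have this property.

A point $w^o=(u^o,v^o)$ is a *corner* if the tiles containing it, say $C_1,\dots,C_n$, number at least four and are given near $w^o$ by

$$C_j=\{F_j\ge F_k,\ k=1,\dots,n\},$$

where the $F_j$ are real analytic and, at $w^o$:

- (T1) the gradients of the $F_j$ are affinely independent;
- (T2) any four of the $u$-gradients are affinely independent, and so are any four of the $v$-gradients.

For example, in DEA a positive multiplier is a corner if exactly four DMUs are best there and they have independent outputs and independent inputs. Corners require $m,s\ge4$.

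**Theorem 7. Separate Convexity Theorem.** *Near a corner of a separately convex partition, the tiles are $C_j=\{G_j\ge G_k,\ k=1,\dots,n\}$, where the scores have one of these forms:*

*(a) $G_j=u^TA_jv$;*

*(b) $G_j=\pm\,\dfrac{u\cdot y_j}{(v\cdot x_j)^{\gamma}}$, with $\gamma\neq0$;*

*(c) $G_j=\pm\log(u\cdot y_j)+\dfrac{v\cdot x_j}{v\cdot e}$, or the same with $u$ and $v$ interchanged.*

*The sign, the exponent $\gamma$ and the vector $e$ are common to all $j$. The vectors and matrices are real. The linear forms in (b), and those under a logarithm or in a denominator in (c), are positive at $w^o$.*

Conversely, each of these forms gives separately convex sets, because every comparison is a linear inequality in either variable when the other is fixed.

Form (b) is invariant under $(y,x)\mapsto(c^\gamma y,cx)$, so for $\gamma>0$ it expresses returns to scale of degree $\gamma$. Form (c) is a limit of (b) as $\gamma$ tends to infinity or to zero.

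**Corollary 8.** *If, in addition, one wall at the corner lies in the zero set of a non-zero bilinear form, then the scores can be taken to be bilinear or to be $\pm(u\cdot y_j)/(v\cdot x_j)$.*

## 5. PROOFS OF THE PRINCIPAL THEOREMS (PART 1).

**Lemma 9.** *Let $j,k$ be a curved pair in $D$. Suppose that $h'_j=h'_k$ on a $(d-1)$-dimensional semialgebraic subset of $\{h_j=h_k\}$. Then $Q'_{jk}$ is a non-zero multiple of $Q_{jk}$. If DMU$_j$ does not have the same mixes in $D$ and $D'$, then*

$$Q_{jk}=p\,y_jx_j'^T-q\,y'_jx_j^T,\qquad p,q\ne0, \tag{5}$$

*and consequently $y_k\in\operatorname{span}(y_j,y'_j)$ and $x_k\in\operatorname{span}(x_j,x'_j)$.*

Proof: The first assertion is Lemma 2(a). It places the rank two matrix $Q_{jk}$ in $T(y_j,x_j)\cap T(y'_j,x'_j)$, and Lemma 2(b) gives (5). The inclusions follow by comparing column spaces and row spaces in (3) and (5). ∎

Proof of Theorem 3: Suppose that $j\in E$ has different mixes in $D'$. Lemma 9 applies to the wall with each curved neighbor $k$. Its last assertion excludes (R3).

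By (5), $h_j-h_k$ has the sign of $ph_j-qh'_j$. Thus $\{h_j=h_k\}$ is a level set of $h_j/h'_j$, and $W_j$ lies on one side of it. By Lemma 2(d), different curved neighbors give different levels. This excludes (R2). It also excludes (R1), since each level is attained on $W_j$ and so must be the maximum or the minimum of $h_j/h'_j$ there.

Hence an anchored DMU keeps its mixes, and $h'_j=\tau_jh_j$ for a constant $\tau_j>0$. At a point of the wall between two anchored neighbors we have both $h_j=h_k$ and $h'_j=h'_k$, so $\tau_j=\tau_k$. This gives (2) on connected sets. By Lemma 1, $E$ is connected. ∎

Proof of Corollary 4: Let $w\in W_j\cap W_k\cap W_l$, normalized to lie in $\Omega_j$. The affine functions defined on $\Omega_j$ by $P_k$ and $P_l$ are non-positive on $W_j\cap\Omega_j$ and vanish at $w$.

If at most one facet of $W_j$ contained $w$, then $W_j\cap\Omega_j$ would contain a half-ball centered at $w$. The two functions would then be proportional, contrary to Lemma 2(d). So two facets contain $w$, and (R2) holds. ∎

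Proof of Theorem 5: Every non-leaf satisfies (R3). Since the neighbor graph is connected and $|E|\ge3$, the non-leaves form a connected set which contains the neighbor of each leaf. By Theorem 3 we can rescale $D'$ to agree with $D$ on the non-leaves. For a leaf $j$ with neighbor $k$, Lemma 9 gives $Q'_{kj}=cQ_{kj}$, and Lemma 2(c) gives $P'_j=cP_j+\lambda P_k$.

It remains to show that a leaf can move. Discard the DMUs outside $E$ and replace $P_j$ by $P_j+P_k$. The new domain is reduced by Lemma 2(d). It is not equivalent to the old one, since the mixes of $j$ have changed.

The new ratio $h'_j$ is a strict weighted mean of $h_j$ and $h_k$. Therefore $W'_l\supset W_l$ for $l\ne j$, and $h'_j-h_k$ has the sign of $h_j-h_k$. Since $k$ is the only neighbor of $j$, (4) gives $W'_l\subset W_l$ for every $l$, including $l=j$.

Finally, the points of $W_j$ lying in no other tile are dense in $W_j$, and they must belong to $W'_j$. Hence $W'_j=W_j$ as well. ∎

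## 6. PROOFS OF THE PRINCIPAL THEOREMS (PART 2).

Proof of Theorem 6: The necessity of (A1) and (A3) is immediate, and that of (A2) follows from Lemma 2(a). Assume the three conditions.

*The walls.* Suppose that a facet of $C_j$ and a facet of $C_k$ share a set of dimension $d-1$. On $\Omega_j$ the first facet has an equation $u\cdot a+v\cdot b=0$. On $\Omega$ this becomes $u^TQv=0$, with $Q=ax_j^T+y_jb^T\in T(y_j,x_j)$. The second facet likewise has a matrix in $T(y_k,x_k)$.

By (A2), $Q$ has rank two. By Lemma 2(a) the two matrices are proportional, and Lemma 2(b) then gives $Q=py_jx_k^T-qy_kx_j^T$.

The facets therefore lie in a level set $h_j/h_k=c_{jk}$. The two tiles lie on opposite sides of it, since their interiors are disjoint. By (A3), $h_j/h_k\ge c_{jk}$ on $C_j$ and $h_j/h_k\le c_{jk}$ on $C_k$. Equality holds on the whole wall. Every facet of $C_j$ arises in this way, so

$$C_j=\{w:\ h_j/h_k\ge c_{jk}\text{ for every neighbor }k\}. \tag{6}$$

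*The constants.* For $w\in\Omega$, choose a ball $B_w$ about $w$ that meets only tiles containing $w$. Define

$$\varphi_w=\log h_j-\log h_j(w)\quad\text{on }C_j\cap B_w .$$

If neighbors $j,k$ both contain $w'\in B_w$, then $h_j/h_k=c_{jk}$ at both $w$ and $w'$, so the two definitions agree at $w'$. By Lemma 1, any two tiles containing $w'$ are linked by neighbors containing $w'$. Thus $\varphi_w$ is well defined and continuous.

The difference of two such functions is continuous and takes finitely many values, so it is locally constant. Since $\Omega$ is simply connected, there is a continuous $\varphi$ on $\Omega$ that differs from each $\varphi_w$ by a constant. On the connected set $C_j$ we then have $\varphi=\log(t_jh_j)$ for some $t_j>0$. Evaluating on a wall gives $c_{jk}=t_k/t_j$.

By (6), the multiplier set $W_j$ of $(t_jy_j,x_j)$ is contained in $C_j$. The $W_j$ are closed and cover $\Omega$, and the points lying in $C_j$ alone are dense in $C_j$. Hence $W_j=C_j$. Uniqueness follows from $t_k/t_j=c_{jk}$ and Lemma 1. ∎

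## 7. PROOFS OF THE PRINCIPAL THEOREMS (PART 3).

We now assume the hypotheses of Theorem 7. All statements refer to a sufficiently small neighborhood of $w^o$, and each also holds with $u$ and $v$ interchanged. We call $S_{jk}=\{F_j=F_k\}$ a *surface*. A *triple* consists of the three surfaces belonging to three tiles. Any two of them intersect inside the third.

**Lemma 10.** *There are analytic non-vanishing vectors $a_{jk}(v)$ and $b_{jk}(u)$ such that*

$$S_{jk}=\{u\cdot a_{jk}(v)=0\}=\{v\cdot b_{jk}(u)=0\}. \tag{7}$$

*The three vectors $a(v)$ of a triple are pairwise independent and span a two-dimensional space.*

Proof: By (T2), $S_{jk}$ is an analytic graph $u_r=g(\bar u,v)$ over a box, where $\bar u$ denotes the remaining coordinates of $u$. By (T1), it contains points at which $F_j=F_k$ exceeds all the other $F_l$.

Near such a point, the two sides of the graph are $C_j$ and $C_k$. Their sections are convex cones, so $g$ is convex, concave and homogeneous in $\bar u$. It is therefore linear in $\bar u$ there, and by analyticity it is linear in $\bar u$ on the whole box. This gives $a_{jk}$, and symmetry gives $b_{jk}$.

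Pairwise independence follows from (T2). The vectors of a triple are dependent because the intersection of two of its hyperplanes lies in the third. ∎

We keep the normalization $a_r\equiv1$ from this proof. The vector $a_{jk}(v^o)$ is proportional to the $u$-gradient of $F_j-F_k$ and is orthogonal to $u^o$. Since the $v$-gradient is non-zero, $u^o\cdot Da_{jk}(v^o)\ne0$. By (7), $a_{jk}$ is unchanged when $v$ is rescaled, so $Da_{jk}(v)v=0$.

Call a surface *bilinear* if it is $\{u^TQv=0\}$ with $Qv^o\neq0$. In that case $\operatorname{rank}Q=1+\operatorname{rank}Da$.

Call a surface *separable* if $Da$ has rank one throughout. By the constant rank theorem, we can then write its normal as $a(\beta(v))$. Here $\beta$ is a submersion with $\beta(v^o)=0$, and $a(t)$ is a curve with $u^o\cdot\dot a(0)\ne0$. Solving $u\cdot a(t)=0$ for $t$ puts the surface in the form

$$\alpha(u)=\beta(v). \tag{8}$$

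The level sets of $\alpha$ and $\beta$ are pieces of hyperplanes, by (7). In particular, separability is symmetric in $u$ and $v$.

**Lemma 11.** *A surface that is not separable is bilinear, of rank at least three.*

Proof: Work on a small ball of points $v$ where $\operatorname{rank}Da\ge2$. By (7), $u\cdot a(v)=\rho\,v\cdot b(u)$ with $\rho$ analytic and non-zero. Differentiate once and twice in $v$, in a direction $\xi$. On the surface we obtain

$$u\cdot\partial_\xi^2a=2(\partial_\xi\rho/\rho)\;u\cdot\partial_\xi a .$$

Fix $v$. The form $u\cdot\partial_\xi a$ is bilinear in $(u,\xi)\in a(v)^\perp\times\mathbb R^m$. It has rank at least two, so it is irreducible. The polynomial $u\cdot\partial^2_\xi a$ vanishes on an open piece of its zero set, and is therefore divisible by it. Comparing degrees, the quotient is a linear form $2\omega(\xi)$ independent of $u$. It is analytic in $v$, since $\omega(\xi)=\partial_\xi\rho/\rho$ on the surface.

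Thus $\partial^2_\xi a-2\omega(\xi)\partial_\xi a$ is a multiple of $a$. Its $r$-th coordinate is zero, so it vanishes. Polarizing,

$$\partial_\xi\partial_\eta a=\omega(\xi)\,\partial_\eta a+\omega(\eta)\,\partial_\xi a. \tag{9}$$

Put $R(\xi,\eta)=\partial_\eta\,\omega(\xi)-\omega(\xi)\omega(\eta)$. Computing $\partial_\xi^2\partial_\eta a$ from (9) in two orders gives

$$2R(\xi,\eta)\,\partial_\xi a=R(\xi,\xi)\,\partial_\eta a+R(\eta,\xi)\,\partial_\xi a .$$

For a dense set of pairs $(\xi,\eta)$, the vectors $\partial_\xi a,\partial_\eta a$ are independent. So $2R(\xi,\eta)=R(\eta,\xi)$ identically, and exchanging the arguments gives $R=0$.

It follows that $\omega$ is closed, say $\omega=-d\log\psi$, and that $\psi$ is affine. By (9), $\psi a$ is affine too, say $\psi a=Qv+c$. Differentiating in the direction $v$ and using $Da(v)v=0$ shows that $c$ is a multiple of $a(v)$ for every $v$ in the ball. Since the direction of $a$ varies, $c=0$.

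Hence $Qv=(Qv)_r\,a(v)$ on the ball, and $\operatorname{rank}Q\ge3$. By analyticity this identity also holds near $v^o$. If $(Qv^o)_r$ were zero, $Q$ would vanish on a hyperplane and have rank at most one. So the surface is bilinear. ∎

**Lemma 12.** *Suppose that two surfaces of a triple are bilinear, with matrices $Q,Q'$, and that $\operatorname{rank}Q\ge3$. Then the third is bilinear, with matrix $Q+tQ'$ for some $t\ne0$.*

Proof: By Lemma 10, the normals of the third surface $S$ can be taken as $Qv+\lambda(v)Q'v$ and $Q^Tu+\mu(u)Q'^Tu$, with $\lambda,\mu$ analytic and non-zero. On $S$ we have $(\lambda-\mu)\,u^TQ'v=0$. The second factor is non-zero on a dense subset of $S$, so $\lambda(v)=\mu(u)$ on $S$.

Suppose that $\lambda$ is not constant. Near a point of $S$ where $d\lambda\ne0$, the equation $\lambda=\mu$ defines $S$, and then $d\mu\ne0$ by (T2). For all $t$ in an interval, the form $u^T(Q+tQ')v$ vanishes on $\{\mu=t\}\times\{\lambda=t\}$. Each factor spans at least a hyperplane, so $\operatorname{rank}(Q+tQ')\le2$.

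The $3\times3$ minors are polynomials in $t$, so they also vanish at $t=0$. This contradicts $\operatorname{rank}Q\ge3$. ∎

**Lemma 13.** *The normal curve of a separable surface $S_{jk}$ spans a two-dimensional space $L_{jk}$. If all three surfaces of a triple are separable, their spaces lie in a common three-dimensional space.*

Proof: Consider first a triple with two separable surfaces, having normals $a(\beta(v))$ and $c(\tilde\beta(v))$. By (T2), $t=\beta(v)$ and $\tau=\tilde\beta(v)$ vary independently. We claim that

$$\ddot c(\tau)\in\operatorname{span}\big(a(t),c(\tau),\dot c(\tau)\big). \tag{10}$$

If the third surface is bilinear, then

$$Qv=\lambda(v)\,a(\beta(v))+\mu(v)\,c(\tilde\beta(v)),\qquad\mu\ne0. \tag{11}$$

Differentiate twice along a straight line in $\{\beta=t\}$ on which $\tilde\beta$ has non-zero derivative. The left side gives zero, and (10) follows.

Otherwise the third surface is separable, with normal curve $z$. It contains the product

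$$\{\alpha=t,\ \tilde\alpha=\tau\}\times\{\beta=t,\ \tilde\beta=\tau\},$$

so by (8) its parameter is a function $\sigma(t,\tau)$. By Lemma 10, $z(\sigma)=\lambda a(t)+\mu c(\tau)$ with $\lambda,\mu\neq0$. Modulo $\operatorname{span}(a,c)$, differentiation gives

$$\sigma_t\dot z\equiv\lambda\dot a,\qquad\sigma_\tau\dot z\equiv\mu\dot c .$$

Neither $\dot a$ nor $\dot c$ lies in $\operatorname{span}(a,c)$, as one sees at $t=\tau=0$ by pairing with $u^o$. Hence

$$\operatorname{span}(a,c,\dot a)=\operatorname{span}(a,c,\dot c)=\operatorname{span}(a,c,\dot z). \tag{12}$$

Express $\dot c$ in terms of $a,c,\dot a$ and differentiate in $\tau$. This proves (10).

Now let $S_{jk}$ be separable with normal curve $c$, and choose two further tiles $l,l'$. If neither $S_{jl}$ nor $S_{kl}$ is separable, Lemmas 11 and 12 make $S_{jk}$ bilinear. It then has rank two, and the first assertion holds. The same applies to $l'$.

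In the remaining case, (10) holds for both triples, with vectors $a(0)$ and $\hat a(0)$. By (T2), $c(0),a(0),\hat a(0)$ are independent. They are orthogonal to $u^o$, and $\dot c(0)$ is not. So $c(\tau),\dot c(\tau),a(0),\hat a(0)$ are independent for small $\tau$. Intersecting the two spans in (10) gives $\ddot c\in\operatorname{span}(c,\dot c)$, so this span is constant.

The second assertion now follows from (12). ∎

Two consequences will be used. First,

$$L_{jk}\cap(u^o)^\perp=\operatorname{span}\big(a_{jk}(v^o)\big). \tag{13}$$

Second, let $p,q$ be a basis of $L_{jk}$ with $u^o\cdot q\neq0$. Then $\alpha$ in (8) is an invertible analytic function of $u\cdot p/u\cdot q$, since the two have the same level sets. The corresponding statement holds for $\beta$.

**Lemma 14.** *If one surface of a triple is bilinear and the other two are separable, all three are bilinear.*

Proof: Use (11), and let $L$ be the space spanned by $c$. By (13), $a(0)\notin L$. Take a line $v^o+\varepsilon\xi$ in $\{\beta=0\}$ on which $\tilde\beta$ has non-zero derivative. Along this line $Qv$ is affine in $\varepsilon$ and lies in $\operatorname{span}(a(0))\oplus L$. Its component in $L$ is therefore $p+\varepsilon q$, and this is proportional to $c(\tilde\beta(v^o+\varepsilon\xi))$.

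The level sets of $\tilde\beta$ are those of a quotient of two linear forms. So the level set through a nearby point $v$ meets our line at $\varepsilon=v\cdot g/v\cdot g'$, for fixed vectors $g,g'$ with $v^o\cdot g'\ne0$. Consequently $c(\tilde\beta(v))$ is proportional to $(v\cdot g')p+(v\cdot g)q$, which is linear in $v$ and non-zero at $v^o$.

The other separable surface is treated in the same way. ∎

Proof of Theorem 7: We first find scores for which $S_{jk}=\{G_j=G_k\}$.

*Case 1: some surface, say $S_{12}$, is not separable.* By Lemma 11 it has a matrix $Q$ of rank at least three. For each $l\geq 3$, Lemmas 11, 12 and 14 show that $S_{1l}$ and $S_{2l}$ are bilinear, with matrices $Q'$ and $Q+tQ'$, where $t\ne0$. Put $A_1=0$, $A_2=Q$ and $A_l=-tQ'$. Then $A_j-A_l$ defines $S_{jl}$ for $j=1,2$.

For distinct $k,l\ge3$, Lemma 10 places $a_{kl}(v)$ in both

$$\operatorname{span}(A_kv,\,A_lv)\quad\text{and}\quad\operatorname{span}\big((A_k-A_2)v,\,(A_l-A_2)v\big).$$

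By (T2), $A_2v,A_kv,A_lv$ are independent, so these spaces meet only in the multiples of $(A_k-A_l)v$. This gives form (a).

*Case 2: every surface is separable.* Fix $j$. By Lemma 13 and (13), any two of the spaces $L_{jk}$ meet in exactly a line. By (T2) and (13), any three of them span at least four dimensions. Hence they all contain one line, spanned by a vector $y_j$. By (13), $u^o\cdot y_j\neq0$, and we normalize this product to 1.

If the $y_j$ are all distinct, then $L_{jk}=\operatorname{span}(y_j,y_k)$. In this case put

$$f_j(u)=\log(u\cdot y_j).$$

If instead $y_j=y_k=e$ for some pair, then $e\in L_{jl}\cap L_{kl}$ for every other $l$, so all the $y_l$ equal $e$. Let $z_j$ be the $u$-gradient of $F_j-F_1$ at $w^o$. Then $L_{jk}=\operatorname{span}(e,z_j-z_k)$, and we put

$$f_j(u)=u\cdot z_j/u\cdot e.$$

In either case $f_j(u^o)=0$, and $\alpha_{jk}$ is an invertible function of $f_j-f_k$. Construct functions $g_j(v)$ symmetrically. Then $S_{jk}$ has an equation

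$$f_j-f_k=\phi_{jk}(g_j-g_k),\qquad\phi_{jk}(0)=0,\quad\phi_{jk}'(0)\ne0 .$$

By (T2), for distinct $j,k,l$ we can prescribe arbitrary small values $g_j-g_k=p$ and $g_k-g_l=q$. We can then choose $u$ so that $(u,v)\in S_{jk}\cap S_{kl}$. This point lies on $S_{jl}$, so

$$\phi_{jl}(p+q)=\phi_{jk}(p)+\phi_{kl}(q).$$

Differentiating gives $\phi'_{jk}(p)=\phi'_{kl}(q)$. All the $\phi_{jk}$ are therefore linear, with one slope $\gamma\ne0$. Take $G_j=f_j-\gamma g_j$.

*Signs.* In both cases $F_j-F_k=\rho_{jk}(G_j-G_k)$, with $\rho_{jk}$ analytic and non-zero. Take gradients at $w^o$ and add around a triple. By (T2), the three numbers $\rho_{jk}(w^o)$ are equal. Hence they are equal for all pairs. After replacing every $G_j$ by $-G_j$ if necessary, the $G_j$ order the tiles as the $F_j$ do.

It remains to identify the scores of Case 2. If $f_j$ and $g_j$ are both logarithms, exponentiation gives (b). If exactly one is a logarithm, a positive rescaling gives (c). If neither is, clearing the two positive denominators gives (a). ∎

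Proof of Corollary 8: By analyticity, the bilinear form vanishes on the whole surface that contains the wall. In form (b) or (c), this surface relates a quotient $\rho$ of linear forms in $u$ to a quotient $\sigma$ of linear forms in $v$. The relation is $\rho=\sigma^\gamma$, or an exponential relation.

Restrict $u$ and $v$ to generic lines. A bilinear equation then makes $\rho$ a linear fractional function of $\sigma$. This excludes (c) and forces $\gamma=\pm1$ in (b). For $\gamma=-1$ the scores are bilinear. ∎

Note: The local argument needs four tiles. Take $m=s=3$ and three pairwise transversal analytic families of straight lines in a small region of the weight triangle, with parameters $\alpha_1,\alpha_2,\alpha_3$. This is a linear web in the sense of [2]. The surfaces $\alpha_i(u)=\alpha_i(v)$ meet along $u=v$, and locally they bound three separately convex tiles. If the lines of one family are neither concurrent nor parallel, its surface is separable but its normals span three dimensions. It then has none of the forms in Theorem 7.

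## 8. CLASSES OF NON SCALE EFFICIENT DMUs.

A DMU in one of CCT's classes NE, NE′, NF has an empty multiplier set. To recover it we use the multiplier sets of the subdomains with two DMUs. These amount to the ranking of all the DMUs at each $w$. Call $j$ and $k$ *rivals* if each is strictly ahead of the other at some $w\in\Omega$.

**Theorem 15. Ranking Theorem.** *Let all the DMUs of $D$ be in general position. Suppose that each has at least two rivals and that the graph of rivals is connected. If $D'$ ranks the DMUs as $D$ does at every $w\in\Omega$, then $D'$ is equivalent to $D$. In particular, every DMU has the same efficiency score, and the same class among E, E′, F, NE, NE′, NF, in both domains.*

Proof: For rivals $j,k$, the set $\{h_j=h_k\}$ disconnects $\Omega$, so it has dimension $d-1$ and Lemma 9 applies. Suppose that $j$ had different mixes in $D'$. Then $j$ and two of its rivals would have dependent outputs and dependent inputs, contrary to general position.

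Thus $h'_j=\tau_jh_j$ for all $j$. A tie between rivals gives $\tau_j=\tau_k$, and connectedness gives (2). ∎

## 9. CONCLUDING REMARKS.

Under the conditions of Theorems 3 and 15, the cardinal results of DEA are fixed by ordinal comparisons. Example 1 shows that this depends on having several inputs and several outputs together. One practical consequence is that an agency which publishes the exact ranking for every choice of weights has, under the conditions of Theorem 15, disclosed every DMU's input mix, output mix and relative productivity.

The results have limits. Theorem 3 gives only sufficient conditions when some neighbors are not curved or when $m=s=2$. Theorem 7 is local, assumes analytic boundaries, and does not imply that the vectors it produces are non-negative. We have not estimated how errors in the walls affect the recovered data.
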